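# A short convergence proof for a Halpern-type subgradient extragradient algorithm in Banach spaces, with a corrected limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Nnakwe proposed an algorithm for finding a common solution of a monotone Lipschitz variational inequality, a monotone equilibrium problem, and a $J$-fixed point problem for a continuous $J$-pseudo-contractive map $S$. The setting is a closed convex subset $D$ of a uniformly smooth and two-uniformly convex real Banach space. We give a short proof that, under their hypotheses, the iterates converge strongly whenever they are defined. The proof needs no preliminary boundedness argument, no division into cases, and no auxiliary lemma on real sequences.

The limit is the generalized projection of the starting point onto the common solution set in which the $J$-fixed point equation is replaced by the variational inequality for $J-S$ on $D$. A planar example shows that the originally stated limit can be wrong. We recover the original conclusion in every instance in which it is true, in particular when $S(D)\subset J(D)$.

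**MSC:** 47H05; 47J20; 47J25

**Keywords:** Halpern iteration; Subgradient extragradient method; $J$-pseudo-contractive maps; Equilibrium problems

## 1 Introduction

Let $Q$ be a uniformly smooth and two-uniformly convex real Banach space, with dual $Q^*$ and normalized duality map $J$. Let $D\subset Q$ be nonempty, closed, and convex. This paper concerns three problems posed on $D$.

The *variational inequality* for a map $A$ with values in $Q^*$ has the solution set
$$VI(A,D)=\{q\in D:\langle p-q,Aq\rangle\ge0\ \text{for all }p\in D\}.$$
The map $A$ is *monotone* on $D$ if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in D$.

The *equilibrium problem* [5] for $\Theta:D\times D\to\mathbb R$ has the solution set
$$EP(\Theta)=\{q\in D:\Theta(q,p)\ge0\ \text{for all }p\in D\}.$$
The usual assumptions are that, for all $x,y,z\in D$:

- $(A_1)$ $\Theta(x,x)=0$;
- $(A_2)$ $\Theta(x,y)+\Theta(y,x)\le0$;
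- $(A_3)$ $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- $(A_4)$ $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Finally, a map $S:D\to Q^*$ is *$J$-pseudo-contractive* if $J-S$ is monotone on $D$. Its set of *$J$-fixed points* is $F_J(S)=\{q\in D:Sq=Jq\}$.

Censor, Gibali, and Reich [7] introduced the subgradient extragradient method for variational inequalities. Strongly convergent Halpern-type versions were studied by Kraikaew and Saejung [10] in Hilbert spaces and by Cai *et al.* [6] in Banach spaces. In 2021, Bello and Nnakwe [4] treated the three problems together by the algorithm
$$
\begin{cases}
x_0\in D,\\
y_n=T^S_{r_n}x_n,\qquad v_n=K^\Theta_{r_n}y_n,\\
z_n=\Pi_DJ^{-1}(Jx_n-\tau Ax_n),\\
T_n=\{w\in Q:\langle w-z_n,Jx_n-\tau Ax_n-Jz_n\rangle\le0\},\\
w_n=\Pi_{T_n}J^{-1}(Jx_n-\tau Az_n),\\
x_{n+1}=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)[\beta Jv_n+(1-\beta)Jw_n]\big).
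\end{cases}\tag{1.1}
$$
Here $A$ is monotone and $L$-Lipschitz, $\Theta$ satisfies $(A_1)$–$(A_4)$, $S$ is continuous and $J$-pseudo-contractive, and
$$0<\tau<\frac cL,\qquad \alpha_n,\beta\in\,]0,1[,\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad r_n\ge a>0.\tag{1.2}$$
The projections, the resolvents, and the constant $c$ are recalled in Section 2. The range of $\beta$ is implicit in [4]. That paper also assumes $\tau<1$, which we do not need.

The main theorem of [4] (Theorem 3.1 there) asserts that $x_n\to\Pi_\Omega x_0$ whenever
$$\Omega:=F_J(S)\cap EP(\Theta)\cap VI(A,D)\ne\emptyset .$$

Two points in this statement need attention. First, $A$ is given in [4] only on $D$, but $x_n$ can leave $D$ (Example 2). We therefore allow $A$ to be given on any set containing $D$ and the iterates.

Second, **the assertion is false as printed**, even when all iterates lie in $D$ (Example 1). Just before its equation (3.18), the proof in [4] uses $J^{-1}Sx^*$ as a test point, although this point need not lie in $D$. The set that determines the limit is
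$$\Gamma:=VI(J-S,D)\cap EP(\Theta)\cap VI(A,D)\supset\Omega.\tag{1.3}$$
We prove that $x_n\to\Pi_\Gamma x_0$ whenever $\Gamma\neq\emptyset$. This gives the conclusion of [4] in every instance in which that conclusion holds. In particular, $\Gamma=\Omega$ when $S(D)\subset J(D)$, the condition that makes the test point admissible.

Our main purpose is to simplify the proof. The argument in [4] first establishes boundedness and then treats two cases, using the sequence lemmas of Xu [18] and Maingé [11]. The closest general result we know is the Halpern theorem of Aoyama, Kimura, and Kohsaka [1, Theorem 4.1], whose proof has the same components. We replace them by an exact identity for the last line of (1.1). The identity shows that whenever a step makes too little progress, the new iterate is nearly a solution and yet is closer to $x_0$, by a fixed amount, than every solution. By weak compactness this can happen only finitely often.

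The individual ingredients have precedents:

- Identity (2.2) is the three-point identity of Chen and Teboulle [8]. Its average (2.3) is the familiar decomposition of a Bregman distance about a mean (cf. [2]).
- Lemma 2.1 is Minty's argument [12], in the form used for bifunctions in [5].
- Estimate (3.3) is the standard extragradient estimate [4, 7], with the test point left free as in Nemirovski [13].
- Comparing the residual with $\alpha_n$ in order to avoid cases is a device known from split problems in Hilbert spaces (cf. [16]).
- Comparing distances to the anchor occurs in work on Halpern's method in geodesic spaces [9, 14].

What we contribute is their combination into one short argument, together with the correction of the limit.

## 2 Preliminaries

We use the following textbook facts. The space $Q$ is reflexive and strictly convex. The map $J:Q\to Q^*$ is a bijection, is the derivative of $\frac12\|\cdot\|^2$, and is uniformly continuous on bounded sets. A convex lower semicontinuous function on a closed convex set is weakly lower semicontinuous.

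Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then $\phi(\cdot,y)$ is continuous, strictly convex, and coercive, and $\phi(x,\cdot)$ is uniformly continuous on bounded sets. As in [4], the number $c$ in (1.2) is by definition a positive constant such that
$$\phi(x,y)\ge c\|x-y\|^2\qquad(x,y\in Q).\tag{2.1}$$
Such a constant exists by two-uniform convexity [17].

Expanding the definition of $\phi$ gives
$$2\langle p-y,Jy-Jx\rangle=\phi(p,x)-\phi(p,y)-\phi(y,x).\tag{2.2}$$
Suppose that $Jy=\sum_i\lambda_iJ\xi_i$ is a finite convex combination. Take $x=\xi_i$ in (2.2) and average with weights $\lambda_i$. The left sides cancel, so
$$\phi(p,y)=\sum_i\lambda_i\big[\phi(p,\xi_i)-\phi(y,\xi_i)\big].\tag{2.3}$$

For a nonempty closed convex set $C$, the *generalized projection* $z=\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. Differentiating at $z$ in the direction $p-z$ gives
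$$\langle p-z,Jz-Jx\rangle\ge0\qquad(p\in C).\tag{2.4}$$

Let $G$ satisfy $(A_1)$–$(A_4)$, and let $r>0$ and $x\in Q$. The *resolvent* $K_r^Gx$ is the point $z\in D$ such that
$$rG(z,p)+\langle p-z,Jz-Jx\rangle\ge0\qquad(p\in D).\tag{2.5}$$
There is exactly one such point [5, 15]. This fact serves only to define (1.1); the convergence proof uses nothing about resolvents except (2.5).

If $B:D\to Q^*$ is continuous and monotone, then $G_B(x,y):=\langle y-x,Bx\rangle$ satisfies $(A_1)$–$(A_4)$, and $EP(G_B)=VI(B,D)$. In [4], the point $z=T_r^Sx\in D$ is defined by
$$\langle p-z,Sz\rangle-\tfrac1r\langle p-z,(1+r)Jz-Jx\rangle\le0\qquad(p\in D).$$
Multiplying by $-r$ gives (2.5) with $G=G_{J-S}$. Thus $T_r^S$ is the resolvent of $G_{J-S}$.

**Lemma 2.1** *If $G$ satisfies $(A_1)$–$(A_4)$, then*
$$EP(G)=\{q\in D:G(p,q)\le0\ \text{for all }p\in D\}.$$
*In particular, $EP(G)$ is closed and convex.*

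*Proof* The inclusion $\subset$ follows from $(A_2)$. Conversely, let $q$ lie in the right side, let $p\in D$, and put $p_t=q+t(p-q)$ for $0<t<1$. By $(A_1)$ and $(A_4)$,
$$0=G(p_t,p_t)\le tG(p_t,p)+(1-t)G(p_t,q)\le tG(p_t,p).$$
Divide by $t$ and apply $(A_3)$ to get $G(q,p)\ge0$. The last assertion follows from $(A_4)$. $\square$

## 3 Main results

**Theorem 3.1** *Let $D$ be a nonempty closed convex subset of a uniformly smooth and two-uniformly convex real Banach space $Q$, and let $D\subset E\subset Q$. Assume that:*

- *$A:E\to Q^*$ is $L$-Lipschitz, and is monotone on $D$;*
- *$\Theta:D\times D\to\mathbb R$ satisfies $(A_1)$–$(A_4)$;*
- *$S:D\to Q^*$ is continuous and $J$-pseudo-contractive;*
- *the set $\Gamma$ in (1.3) is nonempty.*

*Let $\{x_n\}\subset E$ be generated by (1.1) with parameters satisfying (1.2). Then $\{x_n\}$ converges strongly to $\Pi_\Gamma x_0$.*

The requirement $\{x_n\}\subset E$ says only that the algorithm is defined. It is automatic for $E=Q$, while $E=D$ is the literal setting of [4].

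*Proof* Put $G_1=G_{J-S}$, $G_2=\Theta$, and $G_3=G_A$. Then $\Gamma=\bigcap_iEP(G_i)$ is closed and convex by Lemma 2.1. Let $u=\Pi_\Gamma x_0$ and $s_n=\phi(u,x_n)$.

**Step 1. Estimates for one iteration.** We show that, for every $p\in D$,
$$2r_nG_1(p,y_n)+c\|y_n-x_n\|^2\le\phi(p,x_n)-\phi(p,y_n),\tag{3.1}$$
$$2r_nG_2(p,v_n)+c\|v_n-y_n\|^2\le\phi(p,y_n)-\phi(p,v_n),\tag{3.2}$$
$$2\tau G_3(p,z_n)+(c-\tau L)\big(\|z_n-x_n\|^2+\|w_n-z_n\|^2\big)\le\phi(p,x_n)-\phi(p,w_n).\tag{3.3}$$

If $z=K_r^Gx$, then $(A_2)$ and (2.5) give $rG(p,z)\le\langle p-z,Jz-Jx\rangle$. Together with (2.2) and (2.1), this proves (3.1) and (3.2).

By (2.4) for $z_n$, we have $D\subset T_n$. So (2.4) for $w_n$ applies to $p$. Rewritten with (2.2), that inequality and the relation $w_n\in T_n$ read, respectively,
$$
\begin{aligned}
2\tau\langle w_n-p,Az_n\rangle&\le\phi(p,x_n)-\phi(p,w_n)-\phi(w_n,x_n),\\
2\tau\langle z_n-w_n,Ax_n\rangle&\le\phi(w_n,x_n)-\phi(w_n,z_n)-\phi(z_n,x_n).
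\end{aligned}
$$
The left sides add up to
$$2\tau\langle z_n-p,Az_n\rangle+2\tau\langle z_n-w_n,Ax_n-Az_n\rangle .$$
Since $A$ is monotone on $D$ and $L$-Lipschitz, this is at least
$$2\tau G_3(p,z_n)-\tau L\big(\|z_n-x_n\|^2+\|w_n-z_n\|^2\big).$$
Adding the right sides and using (2.1) proves (3.3).

Next, apply (2.3) to the last line of (1.1):
$$
\begin{aligned}
s_{n+1}={}&\alpha_n\big[\phi(u,x_0)-\phi(x_{n+1},x_0)\big]+(1-\alpha_n)\beta\big[\phi(u,v_n)-\phi(x_{n+1},v_n)\big]\\
&+(1-\alpha_n)(1-\beta)\big[\phi(u,w_n)-\phi(x_{n+1},w_n)\big].
\end{aligned}
$$
Bound $\phi(u,v_n)$ and $\phi(u,w_n)$ by (3.1)–(3.3) with $p=u$, noting that $G_i(u,\cdot)\ge0$ on $D$. Discard the term $-\phi(x_{n+1},v_n)$ and apply (2.1) to $\phi(x_{n+1},w_n)$. We obtain
$$s_{n+1}\le(1-\alpha_n)(s_n-\kappa d_n)+\alpha_n\big[\phi(u,x_0)-\phi(x_{n+1},x_0)\big],\tag{3.4}$$
where $\kappa=(c-\tau L)\min\{\beta,1-\beta\}>0$ and
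$$d_n=\|y_n-x_n\|^2+\|v_n-y_n\|^2+\|z_n-x_n\|^2+\|w_n-z_n\|^2+\|x_{n+1}-w_n\|^2 .$$

**Step 2. Convergence.** Fix $\varepsilon>0$. We claim that
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon\qquad\text{for all large }n.\tag{3.5}$$
Suppose that the inequality fails for all $n$ in an infinite set $N$. Then (3.4) gives
$$0\le(1-\alpha_n)\kappa d_n<\alpha_n\big[\phi(u,x_0)-\phi(x_{n+1},x_0)-\varepsilon\big]\le\alpha_n\phi(u,x_0)\qquad(n\in N).$$
Hence, along $N$,
$$d_n\to0\qquad\text{and}\qquad\phi(x_{n+1},x_0)<\phi(u,x_0)-\varepsilon.\tag{3.6}$$

By the second relation, $\{x_{n+1}\}_{n\in N}$ is bounded. After shrinking $N$, we may assume that it converges weakly to some $q$. By the first relation, $x_n,y_n,v_n,z_n,w_n$ all differ from $x_{n+1}$ by vectors that tend to $0$ in norm along $N$. So along $N$ they too are bounded and converge weakly to $q$. In particular $q\in D$, because $y_n\in D$.

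Fix $p\in D$. Since $\phi(p,\cdot)$ is uniformly continuous on bounded sets, the right sides of (3.1)–(3.3) tend to $0$ along $N$. As $r_n\ge a$ and each $G_i(p,\cdot)$ is weakly lower semicontinuous, it follows that $G_i(p,q)\le0$ for $i=1,2,3$. Thus $q\in\Gamma$ by Lemma 2.1. But (3.6) and weak lower semicontinuity give $\phi(q,x_0)\le\phi(u,x_0)-\varepsilon$, which contradicts the definition of $u$. This proves (3.5).

By (3.5), there is $m$ such that $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for all $n\ge m$. Therefore
$$c\|u-x_{n+1}\|^2\le s_{n+1}\le\varepsilon+s_m\prod_{k=m}^n(1-\alpha_k)\qquad(n\ge m).$$
The product tends to $0$ because $\sum\alpha_k=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to u$. $\square$

We now determine exactly when the limit is the one stated in [4].

**Corollary 3.2** *In the setting of Theorem 3.1, suppose that $\Omega\ne\emptyset$, and let $u=\Pi_\Gamma x_0$. Then $\{x_n\}$ converges to a point of $\Omega$ if and only if $Su=Ju$. In that case $u$ is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$, that is, $x_n\to\Pi_\Omega x_0$.*

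*Moreover, $\Gamma=\Omega$, and hence $x_n\to\Pi_\Omega x_0$, under either of the following conditions:*

1. *$S(D)\subset J(D)$;*
2. *$S$ has a $J$-fixed point in the interior of $D$.*

*Proof* Put $B=J-S$. We have $x_n\to u\in\Gamma$, and a point of $\Gamma$ lies in $\Omega$ exactly when $B$ vanishes there. If $u\in\Omega$, then $u$, being the unique minimizer on $\Gamma$, is also the unique minimizer on the subset $\Omega$.

For the second part, let $q\in VI(B,D)$. We must show that $Bq=0$. Under condition 1, write $Sq=Jp$ with $p\in D$. By (2.2),
$$0\le2\langle p-q,Jq-Jp\rangle=-\phi(p,q)-\phi(q,p),$$
so $p=q$ and $Bq=0$. Under condition 2, let $e$ be an interior point of $D$ with $Be=0$. For all $p\in D$,
$$\langle p-e,Bq\rangle=\langle p-q,Bq\rangle+\langle q-e,Bq-Be\rangle\ge0 .$$
The vectors $p-e$ fill a neighborhood of $0$, so $Bq=0$. $\square$

Condition 1 holds when $D=Q$, and also when $Q$ is a Hilbert space and $S$ maps $D$ into itself.

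*Remark 1* By (2.5), the fixed point set of $T_r^S$ is $VI(J-S,D)$. Lemma 2.12 of [4] identifies this set with $F_J(S)$. That identification fails in Example 1 below. Whenever it is valid, $\Gamma=\Omega$, and Theorem 3.1 gives exactly the conclusion of [4].

## 4 Application to convex optimization problem

The corrected limit is well suited to constrained minimization, because the derivative need not vanish at a constrained minimizer.

**Theorem 4.1** *Let $Q,D,E,A,\Theta$ be as in Theorem 3.1. Let $h$ be a real-valued, convex, continuously Fréchet differentiable function on an open convex set $U\supset D$. Suppose that*
$$M:=\operatorname*{argmin}_Dh\,\cap EP(\Theta)\cap VI(A,D)\ne\emptyset .$$
*If $\{x_n\}\subset E$ is generated by (1.1)–(1.2) with $S=J-dh$, then $x_n\to\Pi_Mx_0$. If, in addition, $dh$ vanishes somewhere in $D$, then $M=dh^{-1}(0)\cap EP(\Theta)\cap VI(A,D)$.*

*Proof* By convexity, $dh$ is monotone and $VI(dh,D)=\operatorname{argmin}_Dh$. So $M=\Gamma$, and Theorem 3.1 applies. If $dh(e)=0$ for some $e\in D$, then $e$ minimizes $h$ on $U$. The minimizers on $D$ are then exactly the points of $D$ that minimize $h$ on $U$, and these are the zeros of $dh$ in $D$. $\square$

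## 5 Examples

The following examples justify the two changes made to the statement of [4]. In both, $Q$ is the Euclidean plane, so that $J=I$, and $D=[0,1]^2$. We take $c=\frac12$, $L=1$, $\tau=\frac14$, and any $\alpha_n,\beta,r_n$ satisfying (1.2).

*Example 1 (the limit need not lie in $\Omega$)* Let $A=0$, $\Theta=0$, and $S=I-B$, where $B(s,t)=(-t,s)$. The map $B$ is continuous and monotone, and it vanishes only at the origin. So all hypotheses of [4, Theorem 3.1] hold, with $\Omega=\{(0,0)\}$.

Take $x_0=(1,0)$. For $p=(s,t)\in D$ we have $\langle p-x_0,Bx_0\rangle=t\ge0$, so $T_r^Sx_0=x_0$ for every $r>0$. Hence $x_n=x_0$ implies $y_n=v_n=z_n=w_n=x_0$, and then $x_{n+1}=x_0$. The sequence is constantly $(1,0)$, whereas $\Pi_\Omega x_0=(0,0)$.

*Example 2 (the iterates can leave $D$)* Let $S=I$, $\Theta=0$, and $A(s,t)=(-t-1,s)$. Then $A$ is monotone and $1$-Lipschitz, and $(1,0)\in\Omega$. Starting from $x_0=(0,0)$, we find $v_0=(0,0)$, $z_0=(\tau,0)$, $T_0=Q$, and $w_0=(\tau,-\tau^2)$. Therefore
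$$x_1=(1-\alpha_0)(1-\beta)(\tau,-\tau^2)\notin D .$$

*Remark 2* The proof of Theorem 3.1 is simpler than the earlier arguments in the following respects.

(a) The proofs in [1, 4] first show that the whole sequence is bounded. They then run the limiting argument twice, once along the index sequence supplied by Maingé's lemma. The recent finite-dimensional treatment in [3] uses instead a scalar lemma proved by a level-crossing argument. Here there is one limiting argument, and (3.6) supplies the only boundedness it needs.

(b) In [1, 4] the Halpern step is estimated twice, once by convexity and once by a subgradient inequality in the dual space. The variational characterization of the projection onto the solution set is then applied. Here identity (2.3) replaces both estimates, and only the minimality of $u$ is used. The identity also controls $x_{n+1}-w_n$, so no continuity property of $J^{-1}$ is needed.

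(c) In [4] weak limits are identified by three separate arguments, one of which relies on Rockafellar's maximal monotonicity theorem. Here the estimates (3.1)–(3.3), which give descent at $p=u$, also identify the weak limit when $p$ is arbitrary.

(d) To deduce the result from [1, Theorem 4.1], one would still have to verify its descent and weak cluster point hypotheses for (1.1). Those two tasks make up most of our proof. The rest of Step 2 takes the place of that theorem and its supporting lemmas.

## 6 Conclusion

Under the hypotheses of Theorem 3.1, strong convergence of (1.1) follows from the three-point identity, Minty's lemma, and one weak compactness argument. The limit is $\Pi_\Gamma x_0$. It equals the limit $\Pi_\Omega x_0$ stated by Bello and Nnakwe exactly when it is a $J$-fixed point of $S$. This is always so if $S(D)\subset J(D)$, but it can fail in general.
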